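# Attaining and surpassing the ridge function bound with MLP neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Maiorov and Pinkus found an analytic, strictly increasing, sigmoidal activation function for which $3n$ units in one hidden layer approximate at least as well as $n$ arbitrary ridge functions of $d$ variables. We construct an activation function with the same three properties for which $n$ units suffice if $n>d$, and $n+1$ otherwise. For $d\ge2$ these numbers are optimal. With this activation function, $n$ units followed by a second hidden layer of only $2s+1$ units, $1\le s\le d-2$, approximate functions of smoothness $r$ uniformly with error $O(n^{-r/(d-1-s)})$. Thus three additional units already improve on the ridge function order $n^{-r/(d-1)}$. For $s=d-1$ a network of fixed size approximates every continuous function.

*Keywords:* Multilayer feedforward perceptron model; Ridge functions; Degree of approximation; Narrow hidden layers

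## 1. Introduction

We study how well the multilayer feedforward perceptron (MLP) model can approximate when its activation function may be any analytic, strictly increasing, sigmoidal function. For one hidden layer we show that the lower bound imposed by ridge functions is attained exactly, for each individual target function. For two hidden layers we show that this bound is broken as soon as the second layer has three units. Each further pair of units removes one more dimension from the exponent.

A ridge function on $\mathbb R^d$ is a function $g(\mathbf a\cdot\mathbf x)$, with $g\in C(\mathbb R)$ and direction $\mathbf a\ne0$. Let $M_n$ denote the set of sums of $n$ ridge functions. A network with activation function $\sigma$ and one hidden layer of $n$ units computes an element of

$$
N_n(\sigma)=\Big\{\sum_{j=1}^n c_j\sigma(\mathbf w^j\cdot\mathbf x-\theta_j)\Big\}. \tag{1.1}
$$

With a second hidden layer of $m$ units it computes an element of

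$$
N_{n,m}(\sigma)=\Big\{\sum_{i=1}^m b_i\,\sigma\Big(\sum_{j=1}^n c_{ij}\sigma(\mathbf w^j\cdot\mathbf x-\theta_j)-\gamma_i\Big)\Big\}. \tag{1.2}
$$

All parameters are real. We call $\sigma$ sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. We write $E(f,A)$ for the uniform distance from $f$ to a set $A$ of functions, on the compact domain under discussion.

Since $N_n(\sigma)\subset M_n$ for continuous $\sigma$, the error $E(f,M_n)$ is a lower bound for the model (1.1). On Sobolev classes of smoothness $r$ its exact order is $n^{-r/(d-1)}$; see [8] for the $L^2$ norm and [3,4] for the uniform norm. Maiorov and Pinkus [9, Theorem 2] constructed an analytic, strictly increasing, sigmoidal $\sigma$ for which $M_n$ lies in the closure of $N_{3n}(\sigma)$. With $C^\infty$ in place of analytic they needed $n+d+1$ units. If no shape is prescribed for $\sigma$, then $n$ units suffice, since one may take a function with dense translates [1].

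For the same analytic $\sigma$, they proved that two hidden layers of fixed size, with $6d+3$ units in the second, approximate every continuous function on the cube [9, Theorem 4]. They noted that $4d+3$ units suffice for a $C^\infty$ increasing sigmoid, and $2d+1$ if monotonicity and sigmoidality are dropped (see also [10]). Ismailov [6] and Guliyev and Ismailov [5] obtained $2d+2$ with a $C^\infty$ sigmoid which is close to a monotone function. These results rest on Kolmogorov's superposition theorem [7]. Each unit of the second layer has its own first layer there, so in the sense of (1.2) the first layer has $O(d^2)$ units, as pointed out by Cheng, Wang and Wang [2]. The latter authors reach widths $d$ and $1$ with a discontinuous activation function. Deeper networks of fixed size with elementary activation functions are given in [12,13]. None of these works determines what a second layer of a few units can do in the uniform norm when $\sigma$ is continuous and $d$ is large.

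In Section 2 we construct an entire, strictly increasing, sigmoidal $\sigma$, independent of $n$ and $d$, for which $3n$ may be replaced by

$$
n^*=\begin{cases} n, & n\ge d+1,\\ n+1, & n\le d.\end{cases}
$$

Hence $E(f,N_n(\sigma))=E(f,M_n)$ for every continuous $f$ when $n>d$. We also prove that, for $d\geq2$, no monotone activation function permits a smaller number than $n^*$.

In Section 3 we prove, for the same $\sigma$ and for $f$ of smoothness $r$, that

$$
E(f,N_{n,2s+1}(\sigma))=O\big(n^{-r/(d-1-s)}\big),\qquad 1\le s\le d-2. \tag{1.3}
$$

These estimates fill the range between the two theorems of [9]. The value $s=0$ corresponds to the ridge function order. At $s=d-1$, that is, with $2d-1$ units in the second layer, the error is zero for a fixed $n$. The order in (1.3) is the exact order of approximation by sums of $n$ arbitrary functions of $s+1$ linear forms [3]. Applying Kolmogorov's theorem to each summand would use a second layer of size proportional to $n$, whereas ours has $2s+1$ units in all.

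As in [9], the activation function is built for the purpose and the parameters may be enormous. The results describe the limits of the model and are not proposed as algorithms.

## 2. Construction of the activation function

Following Birkhoff [1] and Maiorov and Pinkus [9], we store a dense sequence of functions along the graph of $\sigma$. We store only increasing functions, and place them in the left tail. Each can then be recovered by a single unit.

**Proposition 1.** *There is an entire function $\sigma$, real, strictly increasing and sigmoidal on $\mathbb R$, with the following property. If $u$ is continuous, nonnegative and nondecreasing on a compact interval $J$, and $\varepsilon>0$, then there are $c>0$ and an integer $r$ such that*

$$
|u(t)-c\,\sigma(t-r)|<\varepsilon,\qquad t\in J.
$$

**Proof.** Let $\Phi$ be the standard normal distribution function. It is entire, and $\Phi(z+r)\to1$ locally uniformly in $z\in\mathbb C$ as $r\to+\infty$. Consider the finite sums

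$$
\sum_j p_j\Phi(\lambda(t-b_j)),
$$

where $\lambda>0$, $p_j>0$ and $b_j$ are rational and $\sum p_j=1$. List them as $u_1,u_2,\dots$, each occurring infinitely often.

The corresponding probability measures are weakly dense among all probability measures on $\mathbb R$. Weak convergence to a continuous distribution function is uniform. For $u$ as in the statement and $\delta>0$, the function $u+\delta$ is the restriction to $J$ of a positive multiple of a continuous distribution function. Thus $u$ is a uniform limit on $J$ of positive multiples of the $u_k$.

Put $\alpha_k=2^{-k^2}$. Choose integers $r_k$ successively, so large that

- (a) $|u_k(z+r_k)|\le2$ for complex $z$ with $|z|\le k$;
- (b) $\sum_{l<k}\alpha_l u_l(k+r_l-r_k)\le\alpha_k/k$.

Set

$$
S(z)=\sum_{k=1}^\infty\alpha_k u_k(z+r_k),\qquad \sigma=S\Big/\sum_{k=1}^\infty\alpha_k .
$$

By (a), $\sigma$ is entire. On $\mathbb R$ the series converges uniformly and each $u_k$ increases strictly from $0$ to $1$. Hence $\sigma$ is strictly increasing and sigmoidal. For real $t\le k$, (b) gives

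$$
0\le\alpha_k^{-1}S(t-r_k)-u_k(t)\le\frac1k+\sum_{l>k}2^{k^2-l^2}\le\frac1k+4^{-k}.
$$

Each member of the list occurs with arbitrarily large index $k$, so the proposition follows. $\square$

A ridge function with a smooth profile becomes monotone when a steep linear function is added to it. In [9, Proposition 1] such linear terms are collected and removed by $d+1$ further units. We arrange for them to cancel one another.

**Theorem 2.** *Let $\sigma$ be as in Proposition 1 and let $K\subset\mathbb R^d$ be compact. For every $f\in M_n$ and $\varepsilon>0$ there are real $c_j$, integers $r_j$ and unit vectors $\mathbf w^j$ such that*

$$
\Big|f(\mathbf x)-\sum_{j=1}^{n^*}c_j\sigma(\mathbf w^j\cdot\mathbf x-r_j)\Big|<\varepsilon,\qquad \mathbf x\in K.
$$

**Proof.** Let $\|\mathbf x\|_2\le\rho$ on $K$, and write $f=\sum_{j=1}^n g_j(\mathbf a^j\cdot\mathbf x)$ with unit vectors $\mathbf a^j$. By Weierstrass' theorem we may take the $g_j$ to be polynomials. We first arrange a relation

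$$
\sum_{j=1}^{n^*}\kappa_j\mathbf a^j=0,\qquad \kappa_j\ne0\ \text{ for all } j. \tag{2.1}
$$

If $n\le d$, choose nonzero $\kappa_1,\dots,\kappa_n$ with $\mathbf b=\sum\kappa_j\mathbf a^j\ne0$. Put $\mathbf a^{n+1}=\mathbf b/\|\mathbf b\|_2$, $\kappa_{n+1}=-\|\mathbf b\|_2$ and $g_{n+1}=0$.

If $n\ge d+1$, we may assume, after an arbitrarily small change of the directions, that any $d$ of them are linearly independent. Each $\mathbf a^j$ is then a combination of the others. So no coordinate $\kappa_j$ vanishes identically on the space of linear relations among the $\mathbf a^j$. A real vector space is not a finite union of proper subspaces, and (2.1) follows.

Choose $\mathbf v$ with $b_j=\mathbf a^j\cdot\mathbf v\ne0$ for all $j$. Where $b_j<0$, replace $\mathbf a^j,g_j(t),\kappa_j$ by $-\mathbf a^j,g_j(-t),-\kappa_j$. After scaling $\mathbf v$ we have $b_j\ge\rho+1$ for all $j$. By (2.1), $\sum\kappa_j\mathbf a^j\cdot(\mathbf x+\mathbf v)=0$. Hence for every $\lambda$,

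$$
f(\mathbf x)=\sum_{j=1}^{n^*}(\operatorname{sgn}\kappa_j)\,h_j(\mathbf a^j\cdot\mathbf x),\qquad
h_j(t)=(\operatorname{sgn}\kappa_j)\,g_j(t)+\lambda|\kappa_j|(t+b_j).
$$

For large $\lambda$ all the $h_j$ are positive and increasing on $[-\rho,\rho]$. Apply Proposition 1 to each. $\square$

The next theorem gives the consequence for best approximation, and shows that Theorem 2 cannot be improved.

**Theorem 3.** *(a) Let $K\subset\mathbb R^d$ be compact and $n\ge d+1$. For all $f\in C(K)$ and $\phi\in C(\mathbb R)$,*

$$
E(f,N_n(\sigma))=E(f,M_n)\le E(f,N_n(\phi)).
$$

*(b) Let $d\ge2$ and $n\ge1$. There is an $f\in M_n$ which is not a uniform limit, on the unit ball, of sums of $n^*-1$ ridge functions with monotone profiles.*

**Proof.** Part (a) follows from Theorem 2 and the inclusion $N_n(\phi)\subset M_n$.

For (b), take $f=\sum_{j=1}^n|\mathbf a^j\cdot\mathbf x|$ with pairwise nonparallel unit vectors $\mathbf a^j$. If $n\le d$, let them be the coordinate vectors $\mathbf e^j$. Put $m=n^*-1$, and suppose that

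$$
F_k=\sum_{i=1}^m h_{ik}(\mathbf w^{ik}\cdot\mathbf x)\longrightarrow f
$$

uniformly, with monotone $h_{ik}$ and unit vectors $\mathbf w^{ik}$. Passing to a subsequence, we have $\mathbf w^{ik}\to\mathbf w^i$.

We claim that each $\mathbf a^j$ is one of the vectors $\pm\mathbf w^i$. If this fails for some $j$, choose $\mathbf v^i\perp\mathbf w^i$ with $\mathbf v^i\cdot\mathbf a^j\ne0$. Choose also $\mathbf v^{ik}\perp\mathbf w^{ik}$ with $\mathbf v^{ik}\to\mathbf v^i$. The product of directional derivatives $\prod_i D_{\mathbf v^{ik}}$ annihilates $F_k$ in the sense of distributions. Therefore $\prod_iD_{\mathbf v^i}f=0$ in the open ball. Take a point of the open ball on the hyperplane $\mathbf a^j\cdot\mathbf x=0$ and on none of the other $n-1$ hyperplanes. Near it, $f$ is $|\mathbf a^j\cdot\mathbf x|$ plus a linear function. It follows that the $m$th distributional derivative of $|t|$ is constant near $0$, which is false. This proves the claim.

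The claim gives $m\ge n$, a contradiction if $n\ge d+1$. If $n\le d$, then $m=n$, and after renumbering and changing signs we have $\mathbf w^i=\mathbf e^i$. For large $k$ the vectors $\mathbf w^{1k},\dots,\mathbf w^{nk},\mathbf e^{n+1},\dots,\mathbf e^d$ form a basis. The first vector $\mathbf u^k$ of its dual basis tends to $\mathbf e^1$. The functions $t\mapsto F_k(t\mathbf u^k)$ are monotone, and they converge to $|t|$ on $[-1/2,1/2]$. This is impossible. $\square$

## 3. Two hidden layers

In this section the domain is $I^d=[0,1]^d$, and $\sigma$ is the function of Proposition 1. We write $\|f\|_{r,\infty}$ for the largest $L^\infty$ norm of the derivatives of $f$ of orders $0,\dots,r$. Our result is the following.

**Theorem 4.** *Let $d\ge2$, $1\le s\le d-1$ and $k=d-s$. For an integer $L\ge1$ put*

$$
n(L)=(4k)^d(2L)^{k-1}+1+s\Big(\frac{3^d+1}{2}+d+1\Big).
$$

*Every polynomial of degree less than $L$ in each variable belongs to the closure of $N_{n(L),\,2s+1}(\sigma)$ in $C(I^d)$. Consequently:*

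*(a) If $s\le d-2$ and $r$ is a positive integer, then for all $f\in W^{r,\infty}(I^d)$ and $n\ge1$,*

$$
E(f,N_{n,2s+1}(\sigma))\le C_{d,r}\,n^{-r/(d-1-s)}\|f\|_{r,\infty}.
$$

*(b) If $s=d-1$, then $n(L)=n_d$ is independent of $L$, and $N_{n_d,\,2d-1}(\sigma)$ is dense in $C(I^d)$.*

For example, in the plane $25$ units followed by $3$ units suffice for every continuous function. In three variables, three units in the second layer improve the order from $n^{-r/2}$ to $n^{-r}$, and five make the error vanish.

Sternfeld [11] proved that, for $d\ge2$, exact representation of all continuous functions with fixed inner functions requires $2d+1$ terms. Our inner functions depend on the target and on the accuracy, and we do not use Kolmogorov's theorem. We do borrow from its proof [7] the use of shifted grids and the numbering of cells by sums of univariate functions. We also use Kronecker's theorem on dense windings of the torus. It serves in [12,13] to fit finitely many function values, and here it serves to match frequencies on a grid.

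For $h>0$ consider the skeleton

$$
\Sigma_s(h)=\{\mathbf x\in I^d:\ \text{at least $s$ coordinates of $\mathbf x$ lie in } h\mathbb Z\},
$$

which has dimension $k=d-s$. The proof has two parts. First, on $\Sigma_s(h)$ ridge functions approximate as efficiently as they do in $k$ variables, however small $h$ is. Second, $2s+1$ monotone outer functions turn an approximation on a fine skeleton into an approximation on the whole cube.

We begin with an algebraic lemma. Fix $\mathbf j=(j_1,\dots,j_d)\in\{0,\dots,L-1\}^d$. For $p=1,\dots,d$ take a set of complex variables

$$
V_p=\{X_p,Y_{p,0},\dots,Y_{p,L-1}\}.
$$

Assign the *level* $l$ to $Y_{p,l}$ and the level $j_p$ to $X_p$. Call a monomial $U_1\cdots U_d$, with $U_p\in V_p$, *admissible* if the levels of its factors lie in a union of at most $k$ sets of the form $\{l,l+1\}$, $0\le l<L$. Let $Z$ be the set of points at which, for at least $s$ indices $p$, all the variables in $V_p$ are equal to $X_p$.

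**Lemma 5.** *There is a linear combination $A_{\mathbf j}$ of admissible monomials such that $A_{\mathbf j}=X_1\cdots X_d$ on $Z$.*

**Proof.** Let $W$ be the span of the admissible monomials, regarded as functions on $Z$. Call a difference of two variables in $V_p$ *short* if their levels differ by at most one. Every difference of two variables in $V_p$ is a sum of short differences.

For $T\subset\{1,\dots,d\}$, a *$T$-product* is an expression

$$
\prod_{p\in T}D_p\prod_{p\notin T}U_p,
$$

where $D_p$ is a short difference in $V_p$ and $U_p\in V_p$. We prove by downward induction on $|T|$ that all $T$-products lie in $W$.

If $|T|>k$, then $T$ meets every set of $s$ indices, so the product vanishes on $Z$.

Let $|T|\le k$. For each $p\in T$, let $l_p$ be the smaller of the two levels in $D_p$. Let $l$ be one of these numbers, or $l=0$ if $T$ is empty. Replace the factors $U_p$, $p\notin T$, one at a time by $Y_{p,l}$. Each replacement changes the product by a sum of $(T\cup\{p\})$-products, which lie in $W$ by induction. The final product expands into monomials whose levels lie in at most $\max(|T|,1)\le k$ pairs of consecutive integers. These monomials are admissible, which completes the induction.

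The case $T=\emptyset$ gives the lemma. $\square$

**Proposition 6.** *Let $N=(4k)^d(2L)^{k-1}$, and let $P$ be a real polynomial of degree less than $L$ in each variable. For all $h>0$ and $\varepsilon>0$ there is an $R\in M_N$ with $|P-R|<\varepsilon$ on $\Sigma_s(h)$.*

**Proof.** Fix a transcendental number $q>1$. For $0\le l<L$, the divided difference of $\lambda\mapsto e^{\mathrm i\lambda t}$ at the nodes $\theta,\theta q,\dots,\theta q^l$ tends to $(\mathrm it)^l/l!$ as $\theta\to0$, uniformly for $t\in[0,1]$. Taking products, we may fix $\theta>0$ such that $P$ is within $\varepsilon/2$, on $I^d$, of a complex linear combination of the functions

$$
e_{\mathbf j}(\mathbf x)=\prod_{p=1}^d\exp(\mathrm i\theta q^{j_p}x_p),\qquad \mathbf j\in\{0,\dots,L-1\}^d .
$$

It therefore suffices to prove the following claim. For every $\delta>0$ there is one set of at most $N$ directions such that each $e_{\mathbf j}$ is within $\delta$, on $\Sigma_s(h)$, of a sum of complex-valued ridge functions with these directions. Given the claim, we take $\delta$ small, collect terms with the same direction, and take real parts.

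*Choice of frequencies.* The finitely many polynomials $A_{\mathbf j}$ are uniformly continuous on the torus where all variables have modulus one. Choose $\eta>0$ such that, on this torus, changing each variable by less than $\eta$ changes each $A_{\mathbf j}$ by less than $\delta$.

The numbers $q^{pL+l}$, $1\le p\le d$, $0\le l<L$, are distinct powers of $q$ and so are linearly independent over $\mathbb Q$. By Kronecker's theorem the curve

$$
u\longmapsto\big(\exp(\mathrm iuhq^{pL+l})\big)_{p,l},\qquad u\in\mathbb R,
$$

is dense in the $dL$-dimensional torus. By compactness, the image of some bounded interval comes closer than $\eta h$, in every coordinate, to every point of that torus. Let $H$ be the length of this interval. Translation of $u$ acts as a rotation of the torus, so every interval of length $H$ has the same property.

Fix $\Lambda>H\theta q^L/\eta$. This number does not depend on $\mathbf j$. For each $\mathbf j$ choose $u\in[\Lambda,\Lambda+H]$ such that

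$$
\big|\exp(\mathrm iuhq^{pL+l})-\exp(\mathrm i\theta hq^{j_p})\big|<\eta h\qquad\text{for all } p,l. \tag{3.1}
$$

Put $\tau=u/\Lambda$, and let $R_{\mathbf j}(\mathbf x)$ be the result of substituting

$$
X_p=\exp(\mathrm i\tau\theta q^{j_p}x_p),\qquad Y_{p,l}=\exp(\mathrm i\tau\Lambda q^{pL+l}x_p) \tag{3.2}
$$

in $A_{\mathbf j}$.

*The error.* Let $\mathbf x\in\Sigma_s(h)$ and put $X_p^0=\exp(\mathrm i\theta q^{j_p}x_p)$. Since $0\le\tau-1\le H/\Lambda$, we have $|X_p-X_p^0|<\eta$ for every $p$. If $x_p=\nu h$ with $\nu$ an integer, then $0\le\nu\le1/h$. Taking $\nu$th powers of the two numbers in (3.1) gives $|Y_{p,l}-X_p^0|<\eta$ for every $l$.

Now replace each $X_p$ by $X_p^0$, and replace $Y_{p,l}$ by $X_p^0$ whenever $x_p\in h\mathbb Z$. Each variable moves by less than $\eta$, and the new point lies in $Z$. By Lemma 5 the value of $A_{\mathbf j}$ there is $X_1^0\cdots X_d^0=e_{\mathbf j}(\mathbf x)$. Hence $|R_{\mathbf j}(\mathbf x)-e_{\mathbf j}(\mathbf x)|<\delta$.

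*The directions.* Under (3.2), an admissible monomial with levels $l_1,\dots,l_d$ becomes the ridge function $\exp(\mathrm i\tau\,\mathbf a\cdot\mathbf x)$, where

$$
a_p=\beta_pq^{l_p},\qquad \beta_p\in\{\theta,\Lambda q^{pL}\}.
$$

By admissibility we can write $l_p=m_{\omega(p)}+\epsilon_p$, where $\omega$ maps $\{1,\dots,d\}$ to $\{1,\dots,k\}$, $\epsilon_p\in\{0,1\}$, and $m_1,\dots,m_k\in\{0,\dots,L-1\}$. The vector $q^{-m_1}\mathbf a$ is determined by the $\beta_p$, the $\epsilon_p$, the map $\omega$, and the differences $m_2-m_1,\dots,m_k-m_1$. It thus belongs to a list of at most

$$
2^d\cdot2^d\cdot k^d\cdot(2L)^{k-1}=N
$$

vectors. This list does not depend on $\mathbf j$, and the scalar $\tau$ does not affect directions. The claim follows. $\square$

The function $R$ may be very large away from the skeleton. The next proposition needs no bound on it.

**Proposition 7.** *Given $f\in C(I^d)$ and $\varepsilon>0$, there is an $h>0$ with the following property. Let $R\in C(I^d)$ satisfy $|f-R|<\varepsilon$ on $\Sigma_s(h)$. Then there are $z_1,\dots,z_s\in M_{(3^d-1)/2}$, $y_1,\dots,y_s\in M_d$, and nondecreasing $g_0,\dots,g_s\in C(\mathbb R)$ such that, with $t_0=0$ and $t_i=z_1+\dots+z_i$, the function*

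$$
F=g_0(R+t_s)-\sum_{i=1}^s\big[g_i(y_i+t_i)-g_i(y_i+t_{i-1})\big] \tag{3.3}
$$

*satisfies $|f-F|\le(2s+1)\varepsilon$ on $I^d$.*

**Proof.** Choose a positive integer $Q$ such that $|f(\mathbf x)-f(\mathbf x')|\le\varepsilon$ whenever $\|\mathbf x-\mathbf x'\|_\infty\le1/Q$. Put $h=1/(sQ)$. The grids $\Gamma_i=h(i+s\mathbb Z)$, $i=1,\dots,s$, have spacing $1/Q$ and are disjoint subsets of $h\mathbb Z$. For $\lambda>0$, to be chosen, set

$$
z_i(\mathbf x)=\lambda\prod_{p=1}^d\sin^2\big(\pi Q(x_p-ih)\big).
$$

This is a trigonometric polynomial with frequencies in $2\pi Q\{-1,0,1\}^d$. Pairing opposite frequencies, and absorbing the constant in one pair, shows that $z_i\in M_{(3^d-1)/2}$. Also $z_i\ge0$, with equality exactly when some coordinate of $\mathbf x$ lies in $\Gamma_i$. Since the grids are disjoint, $t_s(\mathbf x)=0$ implies $\mathbf x\in\Sigma_s(h)$.

Put $B=\max f$ and $g_0(t)=\min(t,B)$. The compact set where $|f-R|\ge\varepsilon$ misses $\Sigma_s(h)$, so $t_s/\lambda$ is bounded away from zero on it. Fix $\lambda$ so large that both $R+t_s$ and $f+t_s$ are at least $B$ on this set. As $g_0$ is 1-Lipschitz, we obtain

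$$
|g_0(R+t_s)-g_0(f+t_s)|\le\varepsilon\qquad\text{on } I^d. \tag{3.4}
$$

Since $g_0(f)=f$, we have the telescoping identity

$$
f=g_0(f+t_s)-\sum_{i=1}^s\Delta_i,\qquad \Delta_i=g_0(f+t_i)-g_0(f+t_{i-1}). \tag{3.5}
$$

It remains to choose $g_i$ and $y_i$ so that

$$
|g_i(y_i+t_i)-g_i(y_i+t_{i-1})-\Delta_i|\le2\varepsilon\qquad\text{on } I^d. \tag{3.6}
$$

Fix $i$ and put $T=s\lambda$, so that $0\le t_{i-1}\le t_i\le T$. The points of $\Gamma_i\cap(0,1)$ cut $[0,1]$ into at most $Q+1$ intervals of length at most $1/Q$. Number them $0,1,\dots$. To the cell formed by the product of the intervals numbered $l_1,\dots,l_d$ assign the number

$$
\nu=\sum_{p=1}^d l_p(Q+1)^{p-1}.
$$

Distinct cells receive distinct numbers. Let $f_\nu$ be a value of $f$ on the cell numbered $\nu$.

Let $g_i$ be a continuous function which, for each cell number $\nu$, differs by a constant from

$$
u\longmapsto g_0(f_\nu+u-\nu T)
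$$

on $[\nu T,(\nu+1)T]$, and which is constant on each complementary interval. Then $g_i$ is nondecreasing and 1-Lipschitz.

The set $G=\{\mathbf x\in I^d:z_i(\mathbf x)\ge\varepsilon\}$ is compact, and all coordinates of its points stay a positive distance from $\Gamma_i$. Hence there is a continuous function $\chi$ such that, for all $\mathbf x\in G$ and all $p$, $\chi(x_p)$ is the number of the interval containing $x_p$. Set

$$
y_i(\mathbf x)=T\sum_{p=1}^d(Q+1)^{p-1}\chi(x_p).
$$

If $\mathbf x\in G$ lies in the cell numbered $\nu$, then $y_i(\mathbf x)=\nu T$, and at $\mathbf x$

$$
g_i(y_i+t_i)-g_i(y_i+t_{i-1})=g_0(f_\nu+t_i)-g_0(f_\nu+t_{i-1}).
$$

Since $|f_\nu-f(\mathbf x)|\le\varepsilon$, (3.6) holds at $\mathbf x$. If $\mathbf x\notin G$, then $0\le t_i-t_{i-1}<\varepsilon$. Both $g_i(y_i+t_i)-g_i(y_i+t_{i-1})$ and $\Delta_i$ then lie in $[0,\varepsilon]$, whatever the value of $y_i(\mathbf x)$. So (3.6) holds there too.

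Combining (3.4)–(3.6) proves the proposition. $\square$

**Proof of Theorem 4.** Let $P$ have degree less than $L$ in each variable, and let $\varepsilon>0$. Take $h$ from Proposition 7 with $f=P$, and then $R\in M_N$ from Proposition 6. The function $F$ in (3.3) is within $(2s+1)\varepsilon$ of $P$.

The function $F$ has $2s+1$ terms. Each is, up to sign, a continuous nondecreasing function of a linear combination of $R$, the $z_i$ and the $y_i$. There are $s+1$ plus signs and $s$ minus signs. Add $sc$ to each outer function carrying a plus sign, and $(s+1)c$ to each one carrying a minus sign. This leaves $F$ unchanged. For large $c$, every outer function is now nonnegative on the range of its argument. By Proposition 1 each may be replaced, with arbitrarily small error, by a multiple of one translate of $\sigma$. This gives the second hidden layer.

By Theorem 2 we can approximate $R$ arbitrarily well with $N+1$ units, each $z_i$ with $(3^d+1)/2$ units, and each $y_i$ with $d+1$ units. These $n(L)$ units form the first hidden layer. Since $\sigma$ is uniformly continuous, the resulting elements of $N_{n(L),2s+1}(\sigma)$ come arbitrarily close to $F$. As $\varepsilon$ was arbitrary, the first assertion is proved.

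For (a), Jackson's theorem provides a polynomial of degree less than $L$ in each variable within $C'_{d,r}L^{-r}\|f\|_{r,\infty}$ of $f$. We have $n(L)\le C_dL^{k-1}$, where $k-1=d-1-s\ge1$. For $n\ge C_d$ take $L=\lfloor(n/C_d)^{1/(k-1)}\rfloor$. For smaller $n$ use the zero function and enlarge the constant.

For (b) we have $k=1$, so $n(L)$ does not depend on $L$. The closure of $N_{n_d,2d-1}(\sigma)$ contains all polynomials, and hence all of $C(I^d)$. $\square$

**Remark.** The first layer in part (b) has $O(4^d)$ units. If $2d+2$ units are allowed in the second layer, then $d$ first-layer units for each of them suffice. Indeed, Kolmogorov's theorem, in the form quoted in [9, Theorem 5], gives

$$
f=\sum_{i=1}^{2d+1}g(y_i),\qquad y_i=\sum_{p=1}^d\lambda_p\varphi_i(x_p)\in[0,1],
$$

with $g$ continuous, $\lambda_p>0$, and $\varphi_i:[0,1]\to[0,1]$ continuous and increasing. Approximate $g$ by a polynomial, add $\kappa(t+1)$ to it for a large $\kappa$, and subtract the single further term $\kappa(\sum_iy_i+2d+1)$. The inner function of this term is $\sum_i\varphi_i$. All inner and outer functions are now nonnegative and increasing, so Proposition 1 applies to each. The counts of [5,6] therefore hold for our entire, strictly increasing $\sigma$.

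**Remark.** For $k\ge2$ the order $L^{k-1}$ in Proposition 6 is optimal. The skeleton contains a $k$-dimensional face of the cube, on which the ridge function lower bound $cN^{-r/(k-1)}$ of [3,4] applies. Comparison with Jackson's theorem gives $N\ge c'L^{k-1}$. This does not give a lower bound for the model (1.2). We do not know whether the exponents in Theorem 4(a), or the width $2d-1$ in Theorem 4(b), are best possible.
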